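# Defensive strategies force a single winner on dense adaptive networks

Claude

*Autonomous unpublished manuscript*

In the adaptive voter model of Hébert-Dufresne *et al.*, competitors choose how often to link to their own nodes and to those of each rival. Mean-field calculations for two and three competitors suggest that defense produces a single winner and offense produces coexistence. We prove this for the stochastic model on $N$ nodes, with any number $g$ of competitors and no symmetry between strategies. We assume that the link probabilities, and the margins between defense and offense, are bounded below by a constant. If every defense exceeds every attack on it, then with high probability one competitor takes all nodes within time $O(\min\{g,\sqrt N\}\ln N)$, from any initial states. This order is optimal for $g\le N^{1/2-\varepsilon}$. If every attack exceeds the defense it meets, a population that starts away from unanimity stays divided for an exponentially long time. The upper bound comes from a finite-population form of Liouville's volume formula and needs no Lyapunov function. Under analogous bounds on payoffs, it also holds for the Moran process of every game whose pairwise invasion graph is acyclic, and no other graph gives this guarantee. On the adaptive network, by contrast, a single invasion can sustain three competitors. Finally, the bound survives when defensive strategies are periodically revised and the network redrawn, provided the revisions use information at a small enough constant rate.

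## INTRODUCTION

Groups that compete for members differ in whom they address. Some seek out opponents, while others speak mostly among themselves [1]. Hébert-Dufresne, Allard, Noël, Young and Libby [2] turned this observation into a voter model whose network is rebuilt as nodes change sides. They solved an annealed, infinite-population version for two competitors, described its regimes for three, and located its fixed points in general. (Equations of the same form arise in ecology [3].) Their most surprising finding was that echo chambers destabilize coexistence. They closed by asking whether defense really leads to a single winner and offense to coexistence, and what happens when strategies change during the competition.

Fixed points cannot settle these questions, even within the model. With many unequal competitors, a cycle or a chaotic attractor could sustain coexistence although every unanimous state is stable. The actual network also has memory, so the competitors' shares do not form a Markov chain. Nearly tight consensus times for many opinions are known for rules such as 3-majority [4–7]. In particular, Cooper *et al.* [5] found the scale $\min\{g,\sqrt N\}$, up to logarithms, for its asynchronous version. Those rules treat all opinions alike, so that a larger opinion has the advantage over a smaller one. Unequal strategies provide no such ordering. In evolutionary games, fixation times are well understood for two strategies [8], but even fixation probabilities are difficult for three [9].

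Here we answer the first question for dense networks, and give a partial answer to the second. The mechanism is that defense expands volume in the space of outcomes. Volume arguments are classical for deterministic game dynamics [10, 11], and Cheung and Piliouras [12] used them to force trajectories out of prescribed regions. Our main tool is an exact version for finite populations. It applies to every initial state, passes through successive extinctions, and is uniform in the number of competitors. We then show that it withstands the memory of the adaptive network.

## RESULTS

Each of $N$ nodes belongs to one of $g$ competitors, where $2\le g\le N$. Given the initial states, a directed link from a node in state $i$ to a node in state $j$ is drawn independently with probability $p_{ij}$, self-loops included. At rate 1, each node copies the source of a uniformly chosen incoming link, if it has one. When a node changes state, all its incoming and outgoing links are redrawn from $\boldsymbol P=(p_{ij})$. This is the model of Ref. [2], with $N$ updates per unit time on average.

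We write $n_i$ for the number of nodes held by competitor $i$, and $x_i=n_i/N$ for its share. Let $K$ be the number of competitors still present, and $T$ the first time that $K=1$. The mean-field equation of Ref. [2] is

$$
\dot x_i=x_i\Big(\sum_j\frac{p_{ij}x_j}{y_j}-1\Big),\qquad y_j=\sum_l p_{lj}x_l. \tag{1}
$$

### The many competitor case

Fix $\delta>0$. We call $\boldsymbol P$

- *$\delta$-defensive* if $\delta\le p_{ij}\le p_{jj}-\delta$ for all $i\ne j$;
- *$\delta$-offensive* if $\delta\le p_{jj}\le p_{ij}-\delta$ for all $i\ne j$.

Under the tradeoff $p_{ii}=p_i$, $p_{ij}=1-p_i$, these are uniform versions of the pairwise conditions $p_i+p_j>1$ and $p_i+p_j<1$ of Ref. [2]. We impose no tradeoff, and a competitor may treat each rival differently.

**Theorem 1.** *Fix $\delta,\varepsilon>0$. There are constants $C=C(\delta)$ and $c=c(\delta,\varepsilon)>0$ such that the following hold for all $N\ge N_0(\delta,\varepsilon)$ and $2\le g\le N$.*

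*(a) If $\boldsymbol P$ is $\delta$-defensive, then from any initial states, with probability at least $1-1/N$,*

$$
T\le C\min\{g,\sqrt N\}\ln N. \tag{2}
$$

*(b) Let $\boldsymbol P$ be $\delta$-defensive with equal diagonal entries and equal off-diagonal entries. If $g\le N^{1/2-\varepsilon}$ and the initial counts differ by at most one, then $T\ge c\,g\ln N$ with probability at least $1-1/N$.*

*(c) If $\boldsymbol P$ is $\delta$-offensive and no initial share exceeds $1-\varepsilon$, then $T\ge e^{cN}$ with probability at least $1-e^{-cN}$.*

Part (b) also shows that the exponent $1/2$ in Eq. (2) cannot be lowered. Proofs not given in the main text are in the Supplementary Methods.

### Defense as expansion

The mechanism is easiest to see in an infinite population.

**Proposition 2.** *If $\boldsymbol P$ is $\delta$-defensive, Lebesgue-almost every solution of Eq. (1) converges to a unanimous state.*

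*Proof.* The Jacobian of the growth rates $\dot x_i/x_i$ with respect to the variables $\ln x_k$ is

$$
J=Q(I-R),\qquad Q_{ij}=\frac{p_{ij}x_j}{y_j},\quad R_{jk}=\frac{p_{kj}x_k}{y_j}. \tag{3}
$$

It annihilates constant vectors. In the coordinates $\ln(x_i/x_g)$, the vector field is bounded and has divergence

$$
\operatorname{tr}J=\sum_{i\ne j}\frac{x_ix_j}{y_j^2}\,p_{ij}(p_{jj}-p_{ij})\ \ge\ \delta^2\big(1-\max_i x_i\big).
$$

Near the state where $\ell$ holds everything, every other growth rate is close to $p_{i\ell}/p_{\ell\ell}-1<0$. So for some $\beta>0$, a solution converges to unanimity once a share exceeds $1-\beta$. Take a bounded measurable set $B$ of points for which this never happens. Its image at time $t$ has volume at least $e^{\delta^2\beta t}|B|$ and lies in a ball of radius $O(1+t)$. Hence $|B|=0$. ∎

This comparison of exponential and polynomial volumes follows Ref. [12]. It gives no time bound for any particular initial state. A finite population, however, has at most $(N+1)^g$ count vectors, which limits how long probability can keep spreading.

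An *imitation chain* is a Markov chain on count vectors that moves from $n$ to $n+e_i-e_j$, for $i\ne j$, at rate $n_in_jr_{ij}(n)/N$. Put $n^{ij}=n-e_i+e_j$, and define the *expansion rate*

$$
D(n)=\frac1N\sum_{i\ne j}n_in_j\Big[r_{ij}(n)-\mathbf 1_{\{n_i\ge2\}}\,r_{ij}(n^{ij})\Big]. \tag{4}
$$

Sums of this kind run over the competitors present. The rate $D$ is positive if each conversion raises the coefficient $r_{ij}$ of the next conversion of the same kind.

**Theorem 3.** *Every imitation chain with $N\ge2$ and $\delta\le r_{ij}\le1/\delta$, started with $k$ competitors present, satisfies*

$$
\mathbb E\exp\left\{\frac12\int_0^t\Big[D+\delta\,\frac{K(K-1)}N\Big]ds\right\}\le N^{7k}e^{t/(\delta N)}\qquad\text{for all }t\ge0. \tag{5}
$$

*This remains true if the rates change at prescribed times.*

Thus the chain is unlikely to remain much longer than $k\ln N$ in a region where $D$ is bounded below by a positive constant. The second term in the integral measures extinction by random drift, and it dominates when $K\gg\sqrt N$.

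### Evolutionary game theory perspective

Reference [2] observed a close but inexact resemblance between $\boldsymbol P$ and a payoff matrix $\boldsymbol A$. Theorem 3 applies to both settings and shows a precise way in which they differ.

In the Moran process [13], strategy $i$ has fitness $f_i=\sum_lA_{il}x_l$; we include self-interaction. At total rate $N$, an individual chosen in proportion to fitness replaces a uniformly chosen individual. The *invasion graph* has an arc $i\to j$ when $A_{ij}>A_{jj}$. Mutual invasion counts as a directed cycle.

**Theorem 4.** *(a) Suppose that $\delta\le A_{ij}\le1$ for all $i,j$, that $|A_{ij}-A_{jj}|\ge\delta$ for $i\ne j$, and that the invasion graph has no directed cycle. Then for $N\ge N_0(\delta)$ and any initial state, the fixation time satisfies Eq. (2) with probability at least $1-1/N$.*

*(b) Every loopless directed graph with a directed cycle is the invasion graph of a matrix that meets these bounds for some $\delta>0$, and whose fixation time from suitable initial shares exceeds $e^{cN}$ with probability at least $1-e^{-cN}$, for large $N$.*

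Pairwise invasion tests therefore guarantee fast fixation exactly when they reveal no cycle. The adaptive network does not obey this criterion.

**Proposition 5.** *Let $1<b\le2$, let $\varepsilon>0$ be sufficiently small, and set*

$$
\boldsymbol P=\frac12\begin{pmatrix}1&b&\varepsilon\\ \varepsilon&1&1-\varepsilon\\ 1-\varepsilon&\varepsilon&1\end{pmatrix}.
$$

*Start the adaptive network with shares near $(1,1,b)/(2+b)$. For some $c>0$ and all large $N$, all three competitors survive for time $e^{cN}$ with probability at least $1-e^{-cN}$.*

The only invasion here is $1\to2$. No pair has a stable mixed equilibrium, and the Moran process with $\boldsymbol A=\boldsymbol P$ fixates in time $O(\ln N)$. Since $b$ may be arbitrarily close to 1, Theorem 1(a) can fail as soon as one attack slightly exceeds one defense.

### Strategies that change during the competition

Suppose that at times $0,\tau,2\tau,\dots$ the strategy matrix is selected from a fixed list of $M$ matrices, and the whole network is redrawn. The selection may be any function of the history of node states. It then uses information at rate at most $(\ln M)/\tau$.

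**Theorem 6.** *(a) There is $c_0(\delta)>0$ such that the conclusion of Theorem 1(a) holds for every selection rule, provided all listed matrices are $\delta$-defensive, $M\le N$ and $(\ln M)/\tau\le c_0$.*

*(b) For $g=M=2$ and $\tau=1/20$, there is a rule using only $\frac15$-defensive matrices under which, from $x_1\in[0.4,0.6]$ and for large $N$, we have $T\ge e^{cN}$ with probability at least $1-e^{-cN}$.*

This is a finite-population counterpart of the data-rate theorems of control theory [14].

## DISCUSSION

The instability of echo chambers found in Ref. [2] holds for any number of competitors, without symmetry and without the annealed approximation. When all pairs are defensive, no cycle or chaotic motion can protect diversity. Feedback can protect it, but only at an information rate that stays bounded away from zero as the population grows.

Several questions remain. Our method does not identify the winner. In the offensive case it shows that at least two competitors survive, not that all do. For $g\ge\sqrt N$ our bounds differ by a factor $N^{o(1)}$, and Theorem 6 does not locate a critical information rate. We also do not treat sparse networks, where the memory estimates below no longer apply.

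---

# Supplementary Methods

Throughout, $N$ is large. Unless stated otherwise, positive constants $C$ and $c$ depend only on $\delta$ and, where it appears, $\varepsilon$. They may change from line to line.

## I. THE EXPANSION INEQUALITY

### A. Proof of Theorem 3

We prove a weighted variant at the same time. For a function $w$ of the counts with $N^{-2}\le w\le N^2$, define $D_w$ by multiplying $r_{ij}(n^{ij})$ in Eq. (4) by $w(n^{ij})/w(n)$. The variant is

$$
\mathbb E\exp\Big\{\frac12\int_0^tD_w\,ds\Big\}\le N^{7k}e^{t/(\delta N)}. \tag{6}
$$

The proof is an energy estimate of the kind used for diffusions with incompressible drift [15].

Discard the competitors that are initially absent, so that $g=k\le N$. Let $\Omega$ be the state space and $q(n,n')$ the transition rates. We work in $L^2(m)$, where

$$
m(n)=w(n)\,N^{-9K(n)}\prod_{i:\,n_i>0}\frac1{n_i}.
$$

Split the generator as $\mathcal L=\mathcal L_1+\mathcal L_2$, with

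$$
\mathcal L_2f(n)=\sum_{n':\,K(n')<K(n)}q(n,n')f(n').
$$

A *face* is the set of states in which a given set of competitors is present. The operator $\mathcal L_1$ acts on each face separately.

*Within a face.* Let $f$ vanish outside a face $F$. The states of $F$ that lead to $n\in F$ are the $n^{ij}$ with $n_i\ge2$ and $n_j\ge 1$. For these,

$$
m(n^{ij})\,q(n^{ij},n)=m(n)\,\frac{n_in_j}N\,r_{ij}(n^{ij})\,\frac{w(n^{ij})}{w(n)}.
$$

So $m(n)D_w(n)$ is the flow out of $n$ minus the flow into $n$ from $F$. The identity $2a(a-b)=(a-b)^2+a^2-b^2$ now gives

$$
-2\langle f,\mathcal L_1f\rangle=\sum_{n\in F}\sum_{n'}m(n)q(n,n')\big[f(n)-f(n')\big]^2+\langle f,D_wf\rangle. \tag{7}
$$

The double sum is nonnegative. When $w=1$ we can say more. We have $q\ge\delta q_0$, where $q_0$ denotes the neutral rates $n_in_j/N$, and $m(n)q_0(n,n')$ is symmetric on $F\times F$. Let $h(n)=\prod_i n_i$, the product being over the $K$ competitors of $F$. Then $h$ vanishes on leaving $F$, and for $n\in F$,

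$$
\sum_{n'}q_0(n,n')\Big[1-\frac{h(n')}{h(n)}\Big]=\frac1N\sum_{i\ne j}(n_i-n_j+1)=\frac{K(K-1)}N.
$$

For $n,n'\in F$, the inequality of arithmetic and geometric means gives

$$
[f(n)-f(n')]^2\ge f(n)^2\Big[1-\frac{h(n')}{h(n)}\Big]+f(n')^2\Big[1-\frac{h(n)}{h(n')}\Big].
$$

For $n'\notin F$, the left side equals the first term on the right. Counting each unordered pair only once, we find that the double sum in Eq. (7) is at least $\delta K(K-1)\|f\|^2/N$.

*Between faces.* If the move $n\to n'$ eliminates a competitor, then $m(n)/m(n')\le2N^{-5}\le N^{-4}$. Hence, for any $f$,

$$
m(n)|f(n)f(n')|\le\frac1{2N^2}\big[m(n)f(n)^2+m(n')f(n')^2\big].
$$

The rates of such moves out of a given state sum to at most $k/\delta$, and so do the rates of such moves into a given state. Therefore $\langle f,\mathcal L_2f\rangle\le\|f\|^2/(\delta N)$.

*Conclusion.* Let $V$ be the integrand of Eq. (5) or Eq. (6), including the factor $1/2$. We have shown that $\langle f,(\mathcal L+V)f\rangle\le\|f\|^2/(\delta N)$ for all $f$. Thus $e^{t(\mathcal L+V)}$ has norm at most $e^{t/(\delta N)}$. By the Feynman–Kac formula,

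$$
\mathbb E_n e^{\int_0^tV\,ds}=\big(e^{t(\mathcal L+V)}1\big)(n)\le e^{t/(\delta N)}\sqrt{m(\Omega)/m(n)}.
$$

Finally, $m(\Omega)\le|\Omega|\le N^{2k}$ and $m(n)\ge N^{-12k}$. This proves both inequalities. Since $m$ does not depend on the rates, the norm bounds can be multiplied over intervals with different rates. ∎

### B. From expansion to a time bound

**Lemma 7.** *Let $S\le T$ be a stopping time. Suppose that for every stopping time $s$, on the event $\{s<S,\ K(s)=k\}$, and for all $t\ge0$,*

$$
\Pr\big[S>s+t,\ K(s+t)>k/2\ \big|\ \text{history up to }s\big]\le N^{8k}e^{-c(1+k^2/N)t}. \tag{8}
$$

*Then $S\le C\min\{g,\sqrt N\}\ln N$ with probability at least $1-N^{-2}$.*

*Proof.* Divide the time before $S$ into stages, starting a new stage whenever $K$ has fallen to at most half its value at the start of the current one. Allow a stage that starts with $k\ge2$ competitors the time $10k\ln N/[c(1+k^2/N)]$. It overruns with probability at most $N^{-4}$, and there are at most $\log_2N$ stages. Since $k$ at least halves between stages,

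$$
\sum\frac{k}{1+k^2/N}\le\sum\min\{k,N/k\}\le4\min\{g,\sqrt N\}.\qquad∎
$$

## II. THE ANNEALED MODEL

Assume that all $p_{ij}\ge\delta$. In the annealed model, links are redrawn before every update. A node in state $j$ copies a given node in state $i$ at rate $p_{ij}\mathbb E[1/(1+d')]$, where $d'$ counts its incoming links from the remaining $N-1$ nodes. Since $1/(1+d')=\int_0^1(1-z)^{d'}dz$, the counts form an imitation chain with

$$
r_{ij}(n)=Np_{ij}\int_0^1\prod_l(1-p_{lj}z)^{(n-e_i)_l}\,dz. \tag{9}
$$

Each factor lies between $1-z$ and $1-\delta z$, so $\delta\le r_{ij}\le1/\delta$. The integral also lies between $1/(1+\mathbb Ed')$ and $1/\mathbb Ed'$. Hence

$$
r_{ij}=p_{ij}/y_j+O(1/N). \tag{10}
$$

If $\boldsymbol P$ is $\delta$-defensive and $n_i\ge2$, then

$$
\begin{aligned}
r_{ij}(n)-r_{ij}(n^{ij})&=Np_{ij}(p_{jj}-p_{ij})\int_0^1z\prod_l(1-p_{lj}z)^{(n-2e_i)_l}\,dz\\
&\ge N\delta^2\int_0^1z(1-z)^{N-2}dz\ \ge\ \frac{\delta^2}N.
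\end{aligned}
$$

If $n_i=1$, the bracket in Eq. (4) is at least $\delta$. Therefore

$$
D(n)\ge\delta^2\sum_{i\ne j}x_ix_j\ge\delta^2\big(1-\max_ix_i\big). \tag{11}
$$

## III. REMOVING THE ANNEALED APPROXIMATION

From now on, *history* means the history of node states, with the links unobserved. The *age* of a node is the time since it last changed state, or since time 0 if it never has. Let $\lambda_{v,I}$ be the intensity, given the history, with which node $v$ moves to a state in the set $I$.

**Lemma 8.** *Suppose that all $p_{ij}\ge\delta$, and let $v$ have state $j$ and age $a$.*

*(i) If $j\notin I$, then $\big|\lambda_{v,I}-\sum_{i\in I}p_{ij}x_i/y_j\big|\le C\sqrt{(1+a)/N}$.*

*(ii) If $a\le\sqrt N$ and $i\ne j$, then $\lambda_{v,\{i\}}=x_ir_{ij}(n)\,[1+O(a/N)]$, with $r_{ij}$ given by Eq. (9).*

*Proof.* Call a maximal interval during which a node keeps its state a *spell*. For all nodes $u,v$ and positive integers $k,l$, attach an independent uniform variable to the $k$th spell of $u$ and the $l$th spell of $v$. While these spells overlap, the link $u\to v$ is present exactly when this variable is below the appropriate entry of $\boldsymbol P$. This constructs the model.

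Let $\phi_I(s)$ be the fraction of the links into $v$ at time $s$ that come from states in $I$, or zero if there are no links. Write $\phi$ when $I$ consists of all states other than that of $v$.

Given the uniform variables, the density of a history on $[0,t]$ is a product over spells. A spell of $v$ contributes $\exp(-\int\phi\,ds)$, multiplied by the rate of its final change if it has ended. For a fixed history, this factor involves only the variables for links into that spell, and these families of variables are disjoint. By Bayes' formula, the variables for the current spell of $v$ have their original law reweighted by $W=\exp(-\int_{t-a}^t\phi\,ds)$. The intensity given the history is the conditional mean of the true rate [16], so

$$
\lambda_{v,I}=\mathbb E[\phi_I(t)W]/\mathbb E[W]. \tag{12}
$$

For the rest of the proof the history is fixed, and expectations and norms refer to the original product law.

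At a given time, let $d_I$ count the links into $v$ from states in $I$, and let $d$ count all its incoming links. Put $\bar\phi_I=\mathbb Ed_I/\mathbb Ed=\sum_{i\in I}p_{ij}x_i/y_j$. Then

$$
|\phi_I-\bar\phi_I|\le\frac{|d_I-\mathbb Ed_I|+|d-\mathbb Ed|}{\delta N}.
$$

Hoeffding's inequality gives

$$
\|\phi_I-\bar\phi_I\|_q\le C\sqrt{q/N}\qquad(q\ge1). \tag{13}
$$

Since $W/\mathbb EW\le e^a$, Jensen's inequality yields $|\lambda_{v,I}-\bar\phi_I|\le e^{a/q}\|\phi_I-\bar\phi_I\|_q$. Taking $q=1+a$ proves (i).

For (ii), put $X=\int_{t-a}^t(\phi-\bar\phi)\,ds$, so that $W$ is a constant multiple of $e^{-X}$. By Eq. (13) and Minkowski's inequality, $\|X\|_q\le Ca\sqrt{q/N}$. For $a\le\sqrt N$, the exponential series and Jensen's inequality then give

$$
\|e^{-X}-1\|_2\le Ca/\sqrt N,\qquad \mathbb Ee^{-X}\ge c.
$$

Fix a node $u$ currently in state $i$. Let $d'(s)$ count the links into $v$ from nodes other than $u$, and put $Y(s)=1/(1+d'(s))$ and $Y=Y(t)$. Hoeffding's inequality gives $\|Y(s)\|_4\le C/N$. Also,

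$$
\Big|Y-\frac1{1+\mathbb Ed'}\Big|=\frac{Y\,|d'-\mathbb Ed'|}{1+\mathbb Ed'},
$$

so $Y$ has standard deviation at most $CN^{-3/2}$. Hence $|\operatorname{Cov}(Y,e^{-X})|\le Ca/N^2$.

Let $X^+$ be the value of $X$ when the current link $u\to v$ is forced to be present. The contribution of $u$ to Eq. (12) is $p_{ij}\mathbb E[Ye^{-X^+}]/\mathbb Ee^{-X}$. Adding this link raises $\phi(s)$ by an amount between 0 and $Y(s)$. Thus $X^+\ge X$ and $\|X^+-X\|_4\le Ca/N$. It follows that

$$
\big|\mathbb E[Ye^{-X^+}]-\mathbb E[Ye^{-X}]\big|\le\|Y\|_4\,\|X^+-X\|_4\,\|e^{-X}\|_2\le Ca/N^2.
$$

The contribution of $u$ is therefore $p_{ij}[\mathbb EY+O(a/N^2)]$. Since $\mathbb EY\ge1/N$ and $r_{ij}=Np_{ij}\mathbb EY$, summing over $u$ proves (ii). ∎

Let $\zeta$ be the first time that some age reaches $N^{1/4}$. Define the *modified process* to have the true intensities before $\zeta$ and the annealed ones afterwards. It has the law of the true state process up to $\zeta$. Its intensities are always $\rho=1+O(N^{-3/4})$ times the annealed intensities $\lambda^0$, which sum to at most $N$.

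Let $L$ be its likelihood ratio with respect to the annealed process, over a window of length $t$ that begins at a stopping time. By the likelihood formula for point processes [16], $L^2$ is the likelihood ratio for the multipliers $\rho^2$, times $\exp\int\sum(\rho-1)^2\lambda^0\,ds$. Thus $\mathbb E_{\rm ann}L^2\le e^{Ct/\sqrt N}$. By the Cauchy–Schwarz inequality, every event $E$ in that window satisfies, conditionally on the earlier history,

$$
\Pr\nolimits_{\rm mod}[E]\le\Pr\nolimits_{\rm ann}[E]^{1/2}\,e^{Ct/\sqrt N}. \tag{14}
$$

## IV. PROOF OF THEOREM 1

### A. Defensive strategies

We work with the modified process. Fix a small $\beta=\beta(\delta)<1/4$, and let $S$ be the first time that a share exceeds $1-\beta$.

*A leader emerges.* Before $S$, Eq. (11) gives $D\ge\delta^2\beta$. If also $K>k/2$, then $K(K-1)\ge k^2/8$. By Theorem 3 and Markov's inequality, the annealed probability of the event in Eq. (8) is at most

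$$
N^{7k}e^{-c_1(1+k^2/N)t} \tag{15}
$$

for some $c_1(\delta)>0$. By Eq. (14), the modified process satisfies Eq. (8) with $c=c_1/4$. Lemma 7 then bounds $S$.

*The leader wins.* Let $\ell$ be the leader at time $S$, and put $U=N-n_\ell$. While $U\le2\beta N$, we have $|y_j-p_{\ell j}|\le2\beta$ for all $j$. For $j\ne\ell$, Eq. (10) then shows that $r_{\ell j}$ is close to 1 and that $r_{j\ell}$ is close to $p_{j\ell}/p_{\ell\ell}\le1-\delta$. For small $\beta$, it follows that $U$ falls at rate at least $(1-\delta/3)Ux_\ell$ and rises at rate at most $(1-2\delta/3)Ux_\ell$.

By the gambler's ruin estimate, $U$ climbs from below $\beta N$ to above $2\beta N$ with probability at most $e^{-cN}$. Until it does, its drift is at most $-\delta U/6$. It therefore stays in $(0,2\beta N]$ for time $t$ with probability at most $Ne^{-\delta t/6}$. Hence $T-S\le18\delta^{-1}\ln N$, except with probability $2N^{-2}$.

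*The modification is not used.* Before $S$, every node changes state with intensity at least $\delta\beta/2$. A given spell thus reaches age $N^{1/4}/2$ before $S$ with probability at most $\exp(-cN^{1/4})$. The expected number of spells that start before time $N$ is at most $N+N^2$. On the events above, $S\le N$ and $T-S<N^{1/4}/2$. So Eq. (2) and $T<\zeta$ hold together with probability at least $1-4N^{-2}$. This event has the same probability for the true process, which proves (a).

### B. The lower bound

We use a martingale argument of the kind applied to majority rules in Ref. [5]. Let $\Delta=1+\max_i|n_i-N/g|$, and stop the annealed chain when $\Delta>N/(2g)$. Write $p$ and $p'$ for the diagonal and off-diagonal entries, so that $y_j=p'+(p-p')x_j$. Before stopping, $n_i$ jumps at rate at most $CN/g$. By Eq. (10), its drift is

$$
n_i\sum_{j\ne i}x_j\Big(\frac{p'}{y_j}-\frac{p'}{y_i}\Big)+O(n_i/N),
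$$

which has absolute value at most $C_2\Delta/g$ for some $C_2(\delta)\ge1$.

Up to time $g\ln N$, the martingale part of $n_i$ has predictable quadratic variation at most $CN\ln N$, and its jumps are at most 1. By Bernstein's inequality for martingales, all $g$ martingales stay within $\sqrt N\ln^2N$ of zero, except with probability $2Ne^{-c\ln^3N}$. Gronwall's inequality then gives, for $t\le t_0=\varepsilon g\ln N/(2C_2)$,

$$
\Delta(t)\le(2+\sqrt N\ln^2N)\,N^{\varepsilon/2}<N/(2g).
$$

So all shares stay below $3/4$ until $t_0$. Since $t_0\le\sqrt N$, Eq. (14) transfers this to the modified process. The spell estimate of Sec. IV A transfers it to the true process, with total failure probability below $1/N$. This proves (b).

### C. Offensive strategies

We use the true process. We may assume that $\varepsilon$ is small in terms of $\delta$, and we take $\eta$ small in terms of both. Put $U=N-\max_in_i$, and stop when $U<\varepsilon N/2$ or some age reaches $\eta N$. Until then, the errors in Lemma 8(i) are at most $C\sqrt\eta$.

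Every node therefore changes state with intensity at least $\delta\varepsilon/4$. A given spell causes the stop with probability at most $e^{-cN}$.

When $\varepsilon N/2\le U\le\varepsilon N$, the leader $\ell$ satisfies $|y_j-p_{\ell j}|\le\varepsilon$ for all $j$. Also $p_{j\ell}/p_{\ell\ell}\ge1+\delta$ for $j\ne\ell$. So $U$ rises at rate at least $(1+2\delta/3)Ux_\ell$ and falls at rate at most $(1+\delta/3)Ux_\ell$. By the gambler's ruin estimate, a given excursion below $\varepsilon N$ causes the stop with probability at most $e^{-cN}$.

The expected number of spells and excursions by time $t$ is at most $2N(1+t)$. A union bound with $t=e^{cN/2}$ proves (c), after reducing $c$. ∎

## V. ANALYSIS OF THE GAMES

### A. Acyclic invasion graphs

The Moran process is an imitation chain with $r_{ij}=f_i/\bar f$, where $\bar f=\sum_ix_if_i\le1$. Multiplying all rates by $\bar f$ can only delay fixation, so we take $r_{ij}=f_i\in[\delta,1]$. We verify Eq. (8) with $S=T$.

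We have $f_i(n)-f_i(n^{ij})=(A_{ii}-A_{ij})/N$, and hence $D\ge-1$. If $k^2\ge16N/\delta$, Theorem 3 gives Eq. (8) directly. For smaller $k$, it suffices to prove that $\Pr[T>t]\le N^{8k}e^{-ct}$ from every state with $k$ strategies present.

On each face with at least two strategies, acyclicity lets us choose a strategy $u$ that invades none of the others present. Choose any other present strategy $v$, and set

$$
w(n)=\prod_in_i^{\alpha_i},\qquad \alpha_u=-1,\quad \alpha_v=\frac\delta3\operatorname{sign}(A_{vu}-A_{uu}),
$$

with all other exponents zero. Put $w=1$ at unanimous states. Taylor's formula gives

$$
\mathbf 1_{\{n_i\ge2\}}\frac{w(n^{ij})}{w(n)}\le1-\frac{\alpha_i}{n_i}+\frac{\alpha_j}{n_j}+C\Big(\frac{|\alpha_i|}{n_i^2}+\frac{|\alpha_j|}{n_j^2}\Big).
$$

For $n_i=1$ this holds because the right side is nonnegative when $C\ge1$. Substituting into $D_w$ gives

$$
\begin{aligned}
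D_w&\ge\sum_jx_jA_{jj}-\bar f+\sum_i\alpha_i(f_i-\bar f)-C\big(n_u^{-1}+n_v^{-1}\big)\\
&=\sum_jx_j(A_{jj}-A_{uj})+\alpha_v(f_v-\bar f)-C\big(n_u^{-1}+n_v^{-1}\big).
\end{aligned}
$$

The first sum in the last line is at least $\delta(1-x_u)$. Moreover, $f_v-\bar f$ differs from $A_{vu}-A_{uu}$ by at most $3(1-x_u)$, so the second term is at least $\delta^2/3-\delta(1-x_u)$. Thus there are constants $L_0$ and $C_3$ such that, before fixation,

$$
D_w\ge\frac{\delta^2}4-C_3\,\mathbf 1_{\{\min(n_u,n_v)\le L_0\}}. \tag{16}
$$

Let $B$ be the total time before fixation during which this indicator equals 1. When $1\le n_i\le L_0$, the count $n_i$ falls at rate at least $\delta n_i(1-x_i)\ge\delta/2$ and rises at rate at most $n_i(1-x_i)$. With probability at least $(\delta/2)^{L_0}$, it reaches zero without rising again. Hence the expected contribution of any one face to $B$ is at most a constant $C_4$, from every starting state.

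Khas'minskii's lemma [17] states that a nonnegative additive functional with mean at most $1/2$ from every state has exponential moment at most 2. At most $k$ faces are visited, so the strong Markov property gives $\mathbb Ee^{B/(2C_4)}\le2^k$.

If $T>t$ and $B\le\delta^2t/(8C_3)$, Eq. (16) gives $\int_0^tD_w\,ds\ge\delta^2t/8$. Equation (6) now yields

$$
\Pr[T>t]\le N^{7k}e^{-\delta^2t/16+t/(\delta N)}+2^ke^{-ct}\le N^{8k}e^{-c't}.
$$

Lemma 7 completes the proof of Theorem 4(a). ∎

### B. Trapping regions

The remaining examples use a standard approximation argument [18]. In this subsection and the next, constants may depend on the example.

**Lemma 9.** *Fix a Moran process or an adaptive network with a positive matrix. Let $\Gamma$ be a compact set of share vectors in the relative interior of a face with at least two competitors. Suppose that for some $\tau>0$, the mean-field flow over time $\tau$ sends $\Gamma$ into a compact subset of its relative interior. Then, from $\Gamma$, all these competitors survive for time $e^{cN}$ with probability at least $1-e^{-cN}$.*

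*Proof.* Take $\eta$ small. For the network, stop when an age reaches $\eta N$. Until then, Lemma 8(i) shows that the drift of $x$ is within $C\sqrt\eta$ of the Lipschitz vector field (1). For the Moran process, the drift equals its mean-field value $x_i(f_i-\bar f)/\bar f$ exactly.

The shares jump by $1/N$ at total rate at most $N$. Over time $\tau$, their martingale part therefore exceeds $\sqrt\eta$ with probability at most $e^{-cN}$. Otherwise, Gronwall's inequality keeps $x$ within $C\sqrt\eta$ of the mean-field solution. For small $\eta$, the process then stays uniformly inside the face and returns to $\Gamma$.

Along such paths, every node of the network changes state with intensity bounded below. So each spell causes the stop with probability at most $e^{-cN}$. A union bound over intervals and spells, as in Sec. IV C, completes the proof. ∎

### C. The two examples

*Proof of Theorem 4(b).* Set $A_{jj}=1/2$, set $A_{ij}=1$ on the arcs, and set $A_{ij}=1/2-\varepsilon$ elsewhere. Take a shortest directed cycle. There are no other arcs among its vertices. For $\varepsilon=0$, the flow on its face is a time change of the hypercycle equation

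$$
\dot x_i=x_i\Big(x_{i+1}-\sum_lx_lx_{l+1}\Big),
$$

with indices taken cyclically.

This equation is permanent: every interior orbit eventually stays in one fixed compact subset of the interior [11, Ch. 12]. Take a compact neighborhood of that subset within the interior. By compactness, its forward orbit $\Gamma_0$ is compact and absorbs every compact interior set in bounded time. Any compact interior neighborhood $\Gamma$ of $\Gamma_0$ therefore satisfies the hypothesis of Lemma 9 for large $\tau$. By continuity, it still does for small $\varepsilon>0$. ∎

*Proof of Proposition 5.* For $\varepsilon=0$, the point $(1,1,b)/(2+b)$ is a fixed point of Eq. (1). There, Eq. (3) gives

$$
J=\frac b{(1+b)^2}\begin{pmatrix}1-b&b&-1\\-1&0&1\\1&-1&0\end{pmatrix}.
$$

Without its prefactor, this matrix has characteristic polynomial $\mu[\mu^2+(b-1)\mu+b+2]$. The zero root corresponds to rescaling $x$. The other two roots have negative real part, because $b>1$. A small ellipse $\Gamma$ around the fixed point is therefore mapped into its own interior by the flow. This persists for small $\varepsilon>0$, and Lemma 9 applies. ∎

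## VI. SCENARIO WITH REVISED STRATEGIES

*Proof of Theorem 6(a).* Consider the annealed chain after a stopping time. In a window of length $t$, at most $M^{t/\tau+1}\le Ne^{c_0t}$ sequences of matrices can be selected. On the histories that select a given sequence, the path density equals that of the chain for which this sequence is prescribed in advance.

Theorem 3 gives the bound (15) for each prescribed sequence. Summing over sequences with $c_0=c_1/2$ gives Eq. (8) for the annealed chain.

Lemma 8 remains valid if spells are also ended at revision times in its proof. The selected matrices are determined by the history, and the extra redraws only shorten the interval defining $W$. Hence Eq. (14) still holds. The rest of Sec. IV A uses only bounds that hold for every $\delta$-defensive matrix, and applies unchanged. ∎

*Proof of Theorem 6(b).* Use the tradeoff strategies $(p_1,p_2)=(0.8,0.6)$ if $x_1\ge1/2$ at the revision time, and $(0.6,0.8)$ otherwise. Both matrices are $\frac15$-defensive. For the first, Eq. (1) reads

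$$
\dot x_1=\frac{x_1(1-x_1)(3x_1-2)}{(3-2x_1)(1+x_1)}.
$$

This is negative on $(0,2/3)$ and has absolute value at most 1. In time $1/20$, it sends $[0.5,0.6]$ into $[0.45,0.6-c]$. The second matrix acts symmetrically. So each period sends $\Gamma=[0.4,0.6]$ into a compact subset of its interior. The proof of Lemma 9 applies period by period, with the matrix selected at the start of each. ∎

## REFERENCES

[1] P. Barberá, J. T. Jost, J. Nagler, J. A. Tucker and R. Bonneau, Psychol. Sci. **26**, 1531 (2015).

[2] L. Hébert-Dufresne, A. Allard, P.-A. Noël, J.-G. Young and E. Libby, *Strategic tradeoffs in competitor dynamics on adaptive networks*, Sci. Rep. **7**, 7576 (2017).

[3] Y. Kang and N. Lanchier, *The role of space in the exploitation of resources*, Bull. Math. Biol. **74**, 1 (2012).

[4] M. Ghaffari and J. Lengler, *Nearly-tight analysis for 2-choice and 3-majority consensus dynamics*, PODC (2018).

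[5] C. Cooper, F. Mallmann-Trenn, T. Radzik, N. Shimizu and T. Shiraga, *Asynchronous 3-majority dynamics with many opinions*, arXiv:2410.11172.

[6] N. Shimizu and T. Shiraga, *3-Majority and 2-Choices with many opinions*, PODC (2025).

[7] F. d'Amore, J. Rybicki, N. Shimizu, T. Shiraga and R. Vacus, *Nearly-optimal time-sample trade-off in consensus dynamics*, arXiv:2610.40562.

[8] T. Antal and I. Scheuring, Bull. Math. Biol. **68**, 1923 (2006).

[9] E. M. Ferreira and A. G. M. Neves, J. Math. Biol. **81**, 277 (2020).

[10] I. Eshel and E. Akin, J. Math. Biol. **18**, 123 (1983).

[11] J. Hofbauer and K. Sigmund, *Evolutionary Games and Population Dynamics* (Cambridge University Press, 1998).

[12] Y. K. Cheung and G. Piliouras, *Chaos, extremism and optimism: volume analysis of learning in games*, arXiv:2005.13996.

[13] M. A. Nowak, A. Sasaki, C. Taylor and D. Fudenberg, Nature **428**, 646 (2004).

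[14] S. Tatikonda and S. Mitter, IEEE Trans. Autom. Control **49**, 1056 (2004); C. Kawan and S. Yüksel, arXiv:1901.02825.

[15] H. Berestycki, F. Hamel and N. Nadirashvili, Commun. Math. Phys. **253**, 451 (2005).

[16] P. Brémaud, *Point Processes and Queues* (Springer, 1981).

[17] R. Z. Khas'minskii, Theory Probab. Appl. **4**, 309 (1959).

[18] M. Benaïm and J. W. Weibull, Econometrica **71**, 873 (2003).
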